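\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ly}{\mathfrak{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Removing the Alternation: A Short Convergence Proof for Decentralized Finite-Max Optimization}
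\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The alternating primal-dual gradient tracking (APDGT) method of Luo, Wang, and Liu minimizes the largest of $n$ smooth nonconvex functions held by the agents of a network.
They proved that all accumulation points of the averaged iterates are Clarke-stationary and that $O(\varepsilon^{-3})$ iterations produce an $\varepsilon$-stationary point.
We give a short, self-contained proof of both results.
After the primal variable is shifted by one index, the alternation disappears and APDGT becomes ordinary gradient tracking in a single variable.
One scalar then controls all network errors, and one induction gives descent and boundedness together.
The proof covers the whole original parameter range.
It also allows larger stepsizes and, for the stationarity statement, more general regularization schedules.
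\end{abstract}

\section{Introduction}

When the agents of a network must agree on one decision, a small average loss may hide a large loss for some of them.
To protect every agent, one can solve the finite-max problem
\begin{equation}\label{opt:max}
	\min_{x\in\R^m}\Big\{\Phi(x):=\max_{i\in\cN}f_i(x)\Big\},
	\qquad \cN:=\{1,\dots,n\},
\end{equation}
in which the smooth, possibly nonconvex function $f_i$ is private to agent $i$.
The objective is neither smooth nor a sum, and no agent can tell from its own data whether it attains the maximum.

Luo, Wang, and Liu \cite{LWL} overcame these obstacles with the APDGT method.
Their main result consists of a global convergence theorem and a complexity bound \cite[Theorems~4.12 and~4.13]{LWL}.
The proof goes through fourteen lemmas, follows four network errors and several lagged terms, and imposes thirteen upper bounds on the stepsize.
We prove the same result with four short lemmas and two such bounds.

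\subsection{Related works}

The closest work is \cite{LWL}, which contains the only earlier proof known to us.
The algorithm, the regularized dual function, the stationarity measure, and the conclusions of our theorems all come from that paper.
We also keep two of its proof ideas: dividing the squared consensus error by the regularization parameter, and confining the iterates to a neighborhood of a sublevel set.
Its dual function is a smoothing, in the sense of Nesterov \cite{Nes}, of an epigraph penalty of the kind used in \cite{SNS} for convex problems.

Gradient tracking was developed for finite sums in \cite{DS,NOS,QL,XZSX}.
Its analysis usually couples a consensus recursion, a tracking recursion, and an inexact descent inequality; see in particular \cite{QL}.
We use these three standard ingredients.
Treating the consensus error and the stepsize-scaled tracking error as a single object is also a known device; see, for example, \cite{KLS}.

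In the centralized setting, B\"ohm and Wright \cite{BW} obtained an $O(\varepsilon^{-3})$ bound with smoothing parameters of order $k^{-1/3}$.
Like them and like \cite{LWL}, we telescope the changes of the parameter and look for a good iterate in the second half of the run.
Our treatment of accumulation points is a form of the classical path-length argument for diminishing stepsizes; compare \cite{BT}.

\subsection{Contributions}

The simplification comes from three changes.

First, we remove the alternation.
The analysis in \cite{LWL} follows the pair $(\nu_k,x_k)$ of dual and primal iterates, but the algorithm evaluates its gradients at $(\nu_k,x_{k-1})$.
In terms of the latter pair, APDGT is exactly gradient tracking with a diagonal stepsize matrix.
Hence there are no stale gradients, no half-step estimates, and no lagged sums, and the primal and dual blocks need no separate treatment.

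Second, we add the consensus and tracking recursions before squaring them, and we express both through the length of the averaged step.
This leaves one scalar recursion.
It keeps the agents close to their average, and its square yields a nonincreasing Lyapunov function that dominates $\Phi$.
Boundedness therefore needs no separate argument.

Third, we round the clipped weights to the simplex by an explicit formula.
This certifies $\varepsilon$-stationarity, Clarke stationarity, and the complementarity of the limiting weights at once, without strong duality or Danskin's theorem.

No lemma of \cite{LWL} and no convergence theorem for gradient tracking is used.

\subsection{Organization}

Section~\ref{sec:model} proves two facts about the regularized dual function.
Section~\ref{sec:algorithm} recalls APDGT and performs the index shift.
Section~\ref{sec:convergence} proves the two theorems.
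Section~\ref{sec:range} checks that their hypotheses follow from those of \cite{LWL}, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Model analysis}\label{sec:model}

This section introduces the smooth function on which the algorithm descends and relates its gradient to stationarity for \eqref{opt:max}.

\subsection{Blanket assumptions}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\one$ for the all-ones vector, $\Delta_n$ for the probability simplex, and $\Pi$ for the projection of $\R$ onto $[0,1]$.

\begin{assumption}\label{as:smooth}
	Every $f_i:\R^m\to\R$ has an $L$-Lipschitz gradient, and every sublevel set of $\Phi$ is bounded.
\end{assumption}

In particular, $\Phi^\star:=\min\Phi$ is finite.

\subsection{Regularized dual function}

For $\rho>0$ and $z=(\nu,x)\in\R\times\R^m$, the regularized dual function of \cite{LWL} is
\begin{equation}\label{eq:h}
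	h_\rho(z):=\nu+\sum_{i=1}^n\max_{0\le y_i\le1}\Big\{y_i\big(f_i(x)-\nu\big)-\frac\rho2y_i^2\Big\}.
\end{equation}
As a function of $t=f_i(x)-\nu$, the $i$-th maximum equals $0$ for $t\le0$, $t^2/(2\rho)$ for $0\le t\le\rho$, and $t-\rho/2$ for $t\ge\rho$.
Its derivative is $\Pi(t/\rho)$.
Thus $\nabla h_\rho=\sum_ig_{\rho,i}$, where
\begin{equation*}
	g_{\rho,i}(z):=\Big(\frac1n-y_{\rho,i}(z),\;y_{\rho,i}(z)\nabla f_i(x)\Big),
	\qquad
	y_{\rho,i}(z):=\Pi\Big(\frac{f_i(x)-\nu}{\rho}\Big).
\end{equation*}
Directly from \eqref{eq:h}, we have
\begin{equation}\label{eq:hbounds}
	\Phi(x)\le h_\rho(z)+\frac\rho2,
	\qquad
	h_{\rho'}(z)\le h_\rho(z)+\frac n2(\rho-\rho')\quad\text{for }0<\rho'\le\rho.
\end{equation}
For the first inequality, take $y_i=1$ at one index attaining $\Phi(x)$ and $y_i=0$ elsewhere.
For the second, use $y_i^2\le1$.

Fix $\rho_0>0$ and a starting point $z_{\rm init}=(\nu_{\rm init},x_{\rm init})$, and put
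\begin{equation*}
	\varsigma:=h_{\rho_0}(z_{\rm init})+\frac{n\rho_0}{2}+2,\qquad
	\cQ:=\{x\mid\Phi(x)\le\varsigma\},\qquad
	\cK:=\{x\mid\dist(x,\cQ)\le1\}.
\end{equation*}
Both sets are compact, and $x_{\rm init}\in\cQ$ by \eqref{eq:hbounds}.
Define
\begin{equation*}
	L_0:=\max_{i\in\cN,\,x\in\cK}\norm{\nabla f_i(x)},
	\qquad
	\ell:=1+L_0^2+\rho_0L.
\end{equation*}

\begin{lemma}[Local smoothness]\label{lem:smooth}
	Let Assumption~\ref{as:smooth} hold, and let $\cB$ be a closed unit ball centered in $\R\times\cQ$.
	For all $i\in\cN$, $z,z'\in\cB$, and $0<\rho'\le\rho\le\rho_0$,
	\begin{equation*}
		\norm{g_{\rho,i}(z)}\le\sqrt\ell,
		\qquad
		\norm{g_{\rho',i}(z')-g_{\rho,i}(z)}\le\frac{\ell\norm{z'-z}+\sqrt\ell\,(\rho-\rho')}{\rho}.
	\end{equation*}
\end{lemma}

\begin{proof}
	Write $y=y_{\rho,i}(z)$, $y'=y_{\rho',i}(z')$, and $a=(1+L_0^2)^{1/2}\le\sqrt\ell$.
	The first bound holds because $y\in[0,1]$.
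	The function $f_i(x)-\nu$ is $a$-Lipschitz on $\cB$.
	The map $\Pi$ is $1$-Lipschitz and satisfies $c\,\Pi(t)\le\Pi(ct)\le\Pi(t)$ for $c=\rho'/\rho$.
	Changing first $z$ and then $\rho$ therefore gives $|y'-y|\le(a\norm{z'-z}+\rho-\rho')/\rho$.
	Finally,
	\begin{equation*}
		g_{\rho',i}(z')-g_{\rho,i}(z)=(y'-y)\big(-1,\nabla f_i(x)\big)+y'\big(0,\nabla f_i(x')-\nabla f_i(x)\big)
	\end{equation*}
	has norm at most $a|y'-y|+L\norm{z'-z}$, and $a^2+\rho L\le\ell$.
\end{proof}

\subsection{Stationarity measure}

For $\varepsilon\ge0$, let
\begin{equation*}
	\cI_\varepsilon(x):=\{i\in\cN\mid\Phi(x)-f_i(x)\le\varepsilon\},
	\qquad
	\cG_\varepsilon(x):=\conv\{\nabla f_i(x)\mid i\in\cI_\varepsilon(x)\}.
\end{equation*}
Since the $f_i$ are continuously differentiable, the Clarke subdifferential $\partial\Phi(x)$ equals $\cG_0(x)$ \cite[Proposition~2.3.12]{Cla}.

\begin{definition}[\cite{LWL}]
	A point $x$ is Clarke-stationary if $0\in\partial\Phi(x)$, and $\varepsilon$-stationary if $\dist(0,\cG_\varepsilon(x))\le\varepsilon$.
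\end{definition}

The vector $y_\rho(z):=(y_{\rho,i}(z))_{i\in\cN}$ need not lie in $\Delta_n$, but it is easy to correct.

\begin{lemma}[Rounding]\label{lem:round}
	Let Assumption~\ref{as:smooth} hold.
	For every $\rho>0$ and $z=(\nu,x)\in\R\times\cQ$, there is $u\in\Delta_n$ with support in $\cI_\rho(x)$ such that
	\begin{equation*}
		\norm{u-y_\rho(z)}_1\le\norm{\nabla h_\rho(z)},
		\qquad
		\Big\lVert\sum_{i=1}^nu_i\nabla f_i(x)\Big\rVert\le\sqrt\ell\,\norm{\nabla h_\rho(z)}.
	\end{equation*}
\end{lemma}

\begin{proof}
	Write $y=y_\rho(z)$ and choose $j$ with $f_j(x)=\Phi(x)$, so that $y_j=\max_iy_i$.
	If $y_j\in\{0,1\}$, let $u$ be the $j$-th unit vector.
	Otherwise, let $u=y/(\one^\top y)$.
	In the latter case $\nu>\Phi(x)-\rho$, so $u_i>0$ implies $f_i(x)>\nu>\Phi(x)-\rho$.
	In all cases,
	\begin{equation*}
		\norm{u-y}_1=|1-\one^\top y|=|\nabla_\nu h_\rho(z)|.
	\end{equation*}
	Hence $\norm{\sum_iu_i\nabla f_i(x)}\le\norm{\nabla_xh_\rho(z)}+L_0|\nabla_\nu h_\rho(z)|\le\sqrt\ell\,\norm{\nabla h_\rho(z)}$.
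\end{proof}

\section{Algorithm reformulation}\label{sec:algorithm}

We recall the method of \cite{LWL} without any modification and then regroup its variables.

\subsection{Network setting}

\begin{assumption}\label{as:graph}
	The mixing matrix $W=[w_{ij}]\in\R^{n\times n}$ is symmetric, nonnegative, and doubly stochastic.
	Its diagonal is positive, and its positive off-diagonal entries are the edges of a connected graph on $\cN$.
\end{assumption}

Let $J:=\one\one^\top/n$, and let $\rho_W$ be the spectral norm of $W-J$.
By the Perron--Frobenius theorem, the spectral gap $\gamma:=1-\rho_W$ lies in $(0,1]$.
Since $(I-J)W=(W-J)(I-J)$, every matrix $A$ with $n$ rows satisfies
\begin{equation}\label{eq:mix}
	\norm{(I-J)WA}\le(1-\gamma)\norm{(I-J)A}.
\end{equation}

\subsection{Algorithmic framework}

APDGT takes a regularization schedule $\{\rho_k\}_{k\ge0}$ and uses the primal and dual stepsizes $\alpha\rho_k$, where $\alpha>0$.
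Agent $i$ starts from
\begin{equation*}
	x_{i,-1}=x_{i,0}=x_{\rm init},\quad
	\nu_{i,0}=\nu_{\rm init},\quad
	y_{i,0}=y_{\rho_0,i}(z_{\rm init}),\quad
	(s_{i,0},d_{i,0})=g_{\rho_0,i}(z_{\rm init}),
\end{equation*}
and for $k=0,1,\dots$ it computes
\begin{equation}\label{eq:alg}
	\begin{aligned}
		\nu_{i,k+1}&=\textstyle\sum_jw_{ij}\nu_{j,k}-\alpha\rho_ks_{i,k},\\
		y_{i,k+1}&=\Pi\big((f_i(x_{i,k})-\nu_{i,k+1})/\rho_k\big),\\
		s_{i,k+1}&=\textstyle\sum_jw_{ij}s_{j,k}+y_{i,k}-y_{i,k+1},\\
		d_{i,k+1}&=\textstyle\sum_jw_{ij}d_{j,k}+y_{i,k+1}\nabla f_i(x_{i,k})-y_{i,k}\nabla f_i(x_{i,k-1}),\\
		x_{i,k+1}&=\textstyle\sum_jw_{ij}x_{j,k}-\alpha\rho_kd_{i,k+1}.
	\end{aligned}
\end{equation}
We write $y_k:=(y_{i,k})_{i\in\cN}$.
A bar denotes an average over the agents, as in $\bar x_k:=\frac1n\sum_ix_{i,k}$.

\subsection{Compact form}

Regard the last line of \eqref{eq:alg} as the first line of the next iteration.
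That is, with $\rho_{-1}:=\rho_0$, set
\begin{equation*}
	z_{i,k}:=(\nu_{i,k},\,x_{i,k-1}),\qquad
	v_{i,k}:=(s_{i,k},\,d_{i,k}),\qquad
	r_k:=\rho_{k-1}\qquad(k\ge0).
\end{equation*}
Then $y_{i,k}=y_{r_k,i}(z_{i,k})$ for all $k\ge0$, and so
\begin{equation*}
	g_{r_k,i}(z_{i,k})=\big(1/n-y_{i,k},\;y_{i,k}\nabla f_i(x_{i,k-1})\big).
\end{equation*}
Let $Z_k$, $V_k$, and $G_k$ be the matrices with rows $z_{i,k}$, $v_{i,k}$, and $g_{r_k,i}(z_{i,k})$.
The iteration \eqref{eq:alg} now reads
\begin{equation}\label{eq:GT}
	Z_{k+1}=WZ_k-V_k\Lambda_k,\qquad
	V_{k+1}=WV_k+G_{k+1}-G_k,\qquad
	V_0=G_0,
\end{equation}
where $\Lambda_k:=\alpha\diag(r_{k+1},r_kI_m)$ for $k\ge1$ and $\Lambda_0:=\alpha\diag(r_0,0)$.
The zero block in $\Lambda_0$ accounts for $x_{i,0}=x_{i,-1}=x_{\rm init}$.
This is the usual gradient tracking scheme, with both blocks updated simultaneously.
Averaging the rows of \eqref{eq:GT} gives
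\begin{equation}\label{eq:avg}
	\bar z_{k+1}=\bar z_k-\Lambda_k\bar v_k,
	\qquad
	n\bar v_k=\sum_{i=1}^ng_{r_k,i}(z_{i,k}).
\end{equation}

\section{Convergence analysis}\label{sec:convergence}

Throughout this section, Assumptions~\ref{as:smooth} and~\ref{as:graph} hold and the parameters satisfy
\begin{equation}\label{eq:param}
	\Big(1-\frac\gamma2\Big)^2\rho_k\le\rho_{k+1}\le\rho_k\quad(k\ge0),
	\qquad
	\omega:=\frac{24\alpha\ell}{\gamma^2}\le\min\Big\{1,\frac1{4n\rho_0}\Big\}.
\end{equation}
All parameters admitted in \cite{LWL} satisfy \eqref{eq:param}; see Proposition~\ref{prop:range}.
Note that $\alpha\le\alpha\ell\le\omega/24$, that $0\preceq\Lambda_k\preceq\alpha r_kI$ for $k\ge0$, and that $\Lambda_k\succeq\frac14\alpha r_kI$ for $k\ge1$.

We merge the consensus error and the scaled tracking error into one number,
\begin{equation*}
	E_k:=e_k+\frac4\gamma t_k,
	\qquad\text{where}\quad
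	e_k:=\norm{(I-J)Z_k},\quad t_k:=\alpha r_k\norm{(I-J)V_k}.
\end{equation*}
It is driven by the motion of the average and of the regularization parameter, measured by
\begin{equation*}
	p_k:=\sqrt n\,\norm{\bar z_{k+1}-\bar z_k},\qquad
	\delta_k:=r_k-r_{k+1},\qquad
	b_k:=\omega\big(p_k+\sqrt{n/\ell}\;\delta_k\big).
\end{equation*}
Our induction hypothesis will be
\begin{equation*}
	\mathscr H_k:\qquad\bar x_{k-1}\in\cQ\quad\text{and}\quad E_k\le1/2.
\end{equation*}

\subsection{Network error and averaged descent}

Under $\mathscr H_k$, a whole iteration takes place in one unit ball, where Lemma~\ref{lem:smooth} applies.

\begin{lemma}\label{lem:step}
	If $\mathscr H_k$ holds, then
	\begin{gather}
		E_{k+1}\le\Big(1-\frac{2\gamma}3\Big)E_k+\frac\gamma6b_k\le\frac12,\label{eq:E}\\
		\sum_{i=1}^n\norm{g_{r_k,i}(\bar z_k)-g_{r_k,i}(z_{i,k})}\le\frac{\sqrt n\,\ell E_k}{r_k},\label{eq:mismatch}\\
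		h_{r_k}(\bar z_{k+1})-h_{r_k}(\bar z_k)\le\frac1{r_k}\Big(-\frac{p_k^2}\alpha+\ell p_k^2+\frac\ell2E_k^2\Big).\label{eq:descent}
	\end{gather}
\end{lemma}

\begin{proof}
	Let $\cB$ be the closed unit ball centered at $\bar z_k\in\R\times\cQ$.
	It contains every $z_{i,k}$, because $e_k\le1/2$.
	Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality give \eqref{eq:mismatch}.
	The same lemma and \eqref{eq:avg} give $\norm{\bar v_k}\le\sqrt\ell$, whence
	\begin{equation*}
		p_k\le\alpha\rho_0\sqrt{n\ell}\le\omega n\rho_0\le\tfrac14,
		\qquad
		b_k\le p_k+\omega n\rho_0\le\tfrac12.
	\end{equation*}
	By \eqref{eq:mix} and the first recursion in \eqref{eq:GT},
	\begin{equation}\label{eq:e}
		e_{k+1}\le(1-\gamma)e_k+t_k.
	\end{equation}
	In particular $e_{k+1}+p_k\le E_k+p_k\le3/4$, so $\cB$ also contains $\bar z_{k+1}$ and every $z_{i,k+1}$.
	Moreover,
	\begin{equation*}
		\norm{Z_{k+1}-Z_k}\le e_{k+1}+p_k+e_k\le2e_k+t_k+p_k.
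	\end{equation*}
	The second recursion in \eqref{eq:GT}, together with \eqref{eq:mix}, $r_{k+1}\le r_k$, and Lemma~\ref{lem:smooth}, now yields
	\begin{equation}\label{eq:t}
		\begin{aligned}
			t_{k+1}&\le(1-\gamma)t_k+\alpha r_k\norm{G_{k+1}-G_k}\\
			&\le(1-\gamma)t_k+\alpha\ell\big(2e_k+t_k+p_k+\sqrt{n/\ell}\;\delta_k\big).
		\end{aligned}
	\end{equation}
	Add $4/\gamma$ times \eqref{eq:t} to \eqref{eq:e} and substitute $\alpha\ell=\omega\gamma^2/24$, with $\omega\le1$.
	The result is
	\begin{equation*}
		E_{k+1}\le\Big(1-\gamma+\frac\gamma3\Big)e_k+\Big(1-\gamma+\frac\gamma4+\frac{\gamma^2}{24}\Big)\frac4\gamma t_k+\frac\gamma6b_k.
	\end{equation*}
	Both parentheses are at most $1-2\gamma/3$, and $E_k,b_k\le1/2$.
	This proves \eqref{eq:E}.

	For the descent, let $q:=\bar z_{k+1}-\bar z_k=-\Lambda_k\bar v_k$.
	Since $\Lambda_k^2\preceq\alpha r_k\Lambda_k$, we have $\langle n\bar v_k,q\rangle\le-p_k^2/(\alpha r_k)$.
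	The gradient of $h_{r_k}$ is $(n\ell/r_k)$-Lipschitz on $\cB$, so \eqref{eq:avg} and \eqref{eq:mismatch} give
	\begin{align*}
		h_{r_k}(\bar z_{k+1})-h_{r_k}(\bar z_k)
		&\le\langle n\bar v_k,q\rangle+\norm{\nabla h_{r_k}(\bar z_k)-n\bar v_k}\,\norm q+\frac{n\ell}{2r_k}\norm q^2\\
		&\le\frac1{r_k}\Big(-\frac{p_k^2}\alpha+\ell E_kp_k+\frac\ell2p_k^2\Big).
	\end{align*}
	Now \eqref{eq:descent} follows from $2E_kp_k\le E_k^2+p_k^2$.
\end{proof}

\subsection{Lyapunov argument and boundedness of iterates}

Define
\begin{equation*}
	\Ly_k:=h_{r_k}(\bar z_k)+\Big(\frac n2+\frac1{\rho_0}\Big)r_k+\Big(\frac6\gamma-3\Big)\frac{\ell E_k^2}{r_k}.
\end{equation*}
By \eqref{eq:hbounds}, we always have $\Ly_k\ge\Phi(\bar x_{k-1})\ge\Phi^\star$.

\begin{lemma}\label{lem:lyap}
	For every $k\ge0$, the property $\mathscr H_k$ holds, $\Ly_k\le\varsigma$, and
	\begin{equation}\label{eq:lyap}
		\Ly_{k+1}\le\Ly_k-\frac1{2r_k}\Big(\frac{p_k^2}\alpha+\ell E_k^2\Big).
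	\end{equation}
\end{lemma}

\begin{proof}
	Initially $\bar x_{-1}=x_{\rm init}\in\cQ$, $e_0=0$, and $\norm{V_0}\le\sqrt{n\ell}$.
	Hence
	\begin{equation*}
		E_0\le\frac4\gamma\alpha\rho_0\sqrt{n\ell}=\frac\gamma6\omega\rho_0\sqrt{n/\ell}\le\frac12,
	\end{equation*}
	and the last term of $\Ly_0$ is at most $\gamma\omega^2n\rho_0/6\le1$.
	Thus $\mathscr H_0$ holds and $\Ly_0\le\varsigma$.

	Suppose that $\mathscr H_k$ holds and $\Ly_k\le\varsigma$.
	The two coefficients in \eqref{eq:E} add up to $1-\gamma/2$, so the Cauchy--Schwarz inequality gives
	\begin{equation*}
		E_{k+1}^2\le\Big(1-\frac\gamma2\Big)\Big[\Big(1-\frac{2\gamma}3\Big)E_k^2+\frac\gamma6b_k^2\Big].
	\end{equation*}
	Multiply by $\frac6\gamma(1-\frac\gamma2)\ell/r_{k+1}$ and use $r_{k+1}\ge(1-\frac\gamma2)^2r_k$ to obtain
	\begin{equation}\label{eq:Esq}
		\Big(\frac6\gamma-3\Big)\frac{\ell E_{k+1}^2}{r_{k+1}}
		\le\Big(\frac6\gamma-4\Big)\frac{\ell E_k^2}{r_k}+\frac{\ell b_k^2}{r_k}
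		\le\Big(\frac6\gamma-4\Big)\frac{\ell E_k^2}{r_k}+\frac{2\ell p_k^2}{r_k}+\frac{\delta_k}{\rho_0}.
	\end{equation}
	The last step uses $\ell b_k^2\le2\ell p_k^2+2\omega^2n\delta_k^2$, $\delta_k\le r_k$, and $2\omega^2n\le1/\rho_0$.
	By \eqref{eq:hbounds}, replacing $h_{r_k}$ with $h_{r_{k+1}}$ costs at most $n\delta_k/2$.
	When we add this to \eqref{eq:descent} and \eqref{eq:Esq}, the terms in $\delta_k$ cancel against the decrease of the middle term of $\Ly_k$, and
	\begin{equation*}
		\Ly_{k+1}-\Ly_k\le-\frac1{r_k}\Big[\Big(\frac1\alpha-3\ell\Big)p_k^2+\frac\ell2E_k^2\Big].
	\end{equation*}
	Since $\alpha\ell\le1/24$, this proves \eqref{eq:lyap}.
	In particular, $\Phi(\bar x_k)\le\Ly_{k+1}\le\varsigma$.
	Together with \eqref{eq:E}, this gives $\mathscr H_{k+1}$ and closes the induction.
\end{proof}

\subsection{Global convergence and iteration complexity}

Both theorems will be read off from the residual
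\begin{equation*}
	R_k:=\frac{\sqrt n}{r_k}\Big(\frac{4p_k}\alpha+\ell E_k\Big).
\end{equation*}
The Cauchy--Schwarz inequality gives $(4p_k/\alpha+\ell E_k)^2\le(16/\alpha+\ell)(p_k^2/\alpha+\ell E_k^2)$.
Summing \eqref{eq:lyap}, we obtain
\begin{equation}\label{eq:sum}
	\sum_{k=0}^\infty r_kR_k^2\le C:=\frac{34n(\varsigma-\Phi^\star)}\alpha.
\end{equation}
Since $\alpha\le1$, we also have
\begin{equation}\label{eq:move}
	\norm{\bar x_k-\bar x_{k-1}}\le p_k\le r_kR_k.
\end{equation}
For $k\ge1$, the bound $\Lambda_k\succeq\frac14\alpha r_kI$ gives $n\norm{\bar v_k}\le4\sqrt n\,p_k/(\alpha r_k)$.
Hence $\norm{\nabla h_{r_k}(\bar z_k)}\le R_k$ by \eqref{eq:avg} and \eqref{eq:mismatch}.
The first coordinates in \eqref{eq:mismatch} show that $\norm{y_{r_k}(\bar z_k)-y_k}_1\le R_k$.
Lemma~\ref{lem:round} therefore provides, for each $k\ge1$, a vector $u_k\in\Delta_n$ with
\begin{equation}\label{eq:cert}
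	\operatorname{supp}u_k\subseteq\cI_{r_k}(\bar x_{k-1}),\qquad
	\norm{u_k-y_k}_1\le2R_k,\qquad
	\Big\lVert\sum_{i=1}^nu_{i,k}\nabla f_i(\bar x_{k-1})\Big\rVert\le\sqrt\ell\,R_k.
\end{equation}

\begin{theorem}\label{thm:global}
	Let Assumptions~\ref{as:smooth} and~\ref{as:graph} and condition \eqref{eq:param} hold, with $\rho_k\to0$ and $\sum_k\rho_k=\infty$.
	\begin{enumerate}[(i)]
		\item All $x_{i,k}$ and $\bar x_k$ lie in the compact set $\cK$. In particular, $\{\bar x_k\}$ has an accumulation point.
		\item If $x^\star$ is an accumulation point of $\{\bar x_k\}$, then there are indices $k_1<k_2<\cdots$ and $y^\star\in\Delta_n$ such that $\bar x_{k_j}\to x^\star$, $y_{k_j}\to y^\star$, and
		\begin{equation*}
			y_i^\star\big(\Phi(x^\star)-f_i(x^\star)\big)=0\qquad\text{for all }i\in\cN.
		\end{equation*}
		\item Every such $x^\star$ is Clarke-stationary for \eqref{opt:max}.
	\end{enumerate}
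\end{theorem}

\begin{proof}
	Part (i) follows from $\mathscr H_{k+1}$.
	Let $x^\star$ be an accumulation point and let $\epsilon>0$.
	By \eqref{eq:sum}, there are arbitrarily large $N$ with
	\begin{equation*}
		\norm{\bar x_{N-1}-x^\star}\le\epsilon
		\qquad\text{and}\qquad
		\sum_{k\ge N}r_kR_k^2\le\epsilon^2.
	\end{equation*}
	Since $\sum_kr_k=\infty$, there is a first index $K\ge N$ with $R_K\le\epsilon$.
	By \eqref{eq:move},
	\begin{equation*}
		\norm{\bar x_{K-1}-\bar x_{N-1}}\le\sum_{k=N}^{K-1}r_kR_k\le\frac1\epsilon\sum_{k=N}^{K-1}r_kR_k^2\le\epsilon.
	\end{equation*}
	Taking $\epsilon=1/j$, we find increasing indices $k_j$ with $R_{k_j}\to0$ and $\bar x_{k_j-1}\to x^\star$.
	Then $\bar x_{k_j}\to x^\star$ as well, by \eqref{eq:move}.
	After passing to a subsequence, $u_{k_j}\to y^\star\in\Delta_n$.
	Since $r_k\to0$, the three relations in \eqref{eq:cert} give in the limit
	\begin{equation*}
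		\operatorname{supp}y^\star\subseteq\cI_0(x^\star),\qquad
		y_{k_j}\to y^\star,\qquad
		\sum_{i=1}^ny_i^\star\nabla f_i(x^\star)=0.
	\end{equation*}
	This proves (ii) and (iii).
\end{proof}

The schedule used in \cite{LWL} is
\begin{equation}\label{eq:schedule}
	\rho_k=\rho_0\Big(\frac\tau{k+\tau}\Big)^{1/3},\qquad\tau\ge1.
\end{equation}
It tends to zero and is not summable, as Theorem~\ref{thm:global} requires.
It also gives the following rate.

\begin{theorem}\label{thm:rate}
	Let Assumptions~\ref{as:smooth} and~\ref{as:graph} and conditions \eqref{eq:param} and \eqref{eq:schedule} hold, and put $c:=\rho_0\tau^{1/3}$.
	For every $\varepsilon>0$ and every integer
	\begin{equation*}
		N\ge\max\big\{\tau,\;c^3\varepsilon^{-3},\;(2\ell C/c)^{3/2}\varepsilon^{-3}\big\},
	\end{equation*}
	one of $\bar x_N,\dots,\bar x_{2N-1}$ is $\varepsilon$-stationary for \eqref{opt:max}.
	Thus $O(\varepsilon^{-3})$ iterations suffice.
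\end{theorem}

\begin{proof}
	For $N<k\le2N$ we have $N\le k-1+\tau\le3N$, and so $\frac c2N^{-1/3}\le r_k\le cN^{-1/3}\le\varepsilon$.
	By \eqref{eq:sum}, one of these $N$ indices satisfies $r_kR_k^2\le C/N$.
	For this index, $\ell R_k^2\le(2\ell C/c)N^{-2/3}\le\varepsilon^2$.
	Now \eqref{eq:cert} gives $\dist(0,\cG_\varepsilon(\bar x_{k-1}))\le\varepsilon$.
\end{proof}

\section{Comparison of parameter ranges}\label{sec:range}

Theorems~4.12 and~4.13 of \cite{LWL} are stated under Assumptions~\ref{as:smooth} and~\ref{as:graph}, for the schedule \eqref{eq:schedule}, with explicit thresholds $\alpha\le\alpha_\star$ and $\tau\ge\tau_\star$.
We check that none of this range has been lost.
The check uses only the definitions of the thresholds and plays no role in Section~\ref{sec:convergence}.

In the notation of \cite[Section~4]{LWL},
\begin{equation*}
	\bar\rho=\frac{1+\rho_W^2}2,\qquad
	\kappa_W=\frac{1+\rho_W^2}{1-\rho_W^2},\qquad
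	\sigma=\frac{1-\rho_W^2}8,\qquad
	\tau_\star=\max\Big\{1,\frac{(\bar\rho+\sigma)^3}{1-(\bar\rho+\sigma)^3}\Big\}.
\end{equation*}
The threshold $\alpha_\star$ involves three further constants $\Gamma$, $M$, and $B$.
Discarding terms from their definitions gives
\begin{gather}
	\Gamma\ge\frac{2\kappa_W}\sigma,\qquad
	M\ge\frac{16}\sigma,\qquad
	B\ge\kappa_Wn\max\{75,\;162\bar L_0^4,\;6L^2\rho_0^2\},\label{eq:theirs1}\\
	\alpha_\star\le\min\Big\{\sqrt{\frac\sigma{8\Gamma B}},\;\frac9{2\rho_0M\Gamma B}\Big\}.\label{eq:theirs2}
\end{gather}
Here $\bar L_0$ bounds all $\norm{\nabla f_i}$ on a set containing the closed unit neighborhood of $\{\Phi\le\varsigma+\rho_0/2\}$.
That set contains our $\cK$, so $\bar L_0\ge L_0$.

\begin{proposition}\label{prop:range}
	If \eqref{eq:schedule} holds with $\tau\ge\tau_\star$, and $0<\alpha\le\alpha_\star$, then \eqref{eq:param} holds.
	Consequently, Theorems~\ref{thm:global} and~\ref{thm:rate} contain Theorems~4.12 and~4.13 of \cite{LWL}.
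\end{proposition}

\begin{proof}
	For the schedule, we have
	\begin{equation*}
		1\ge\frac{\rho_{k+1}}{\rho_k}\ge\Big(\frac\tau{1+\tau}\Big)^{1/3}\ge\bar\rho\ge\Big(\frac{1+\rho_W}2\Big)^2=\Big(1-\frac\gamma2\Big)^2.
	\end{equation*}
	For the stepsize, \eqref{eq:theirs1} bounds the three terms of $\ell$ and gives
	\begin{equation*}
		\ell\le\Big(\frac1{\sqrt{75}}+\frac1{\sqrt{162}}+\frac1{\sqrt6}\Big)\sqrt{\frac B{\kappa_Wn}}\le\frac23\sqrt{\frac B{\kappa_Wn}}.
	\end{equation*}
	Also $\kappa_W/\sigma=8(1+\rho_W^2)/((1+\rho_W)^2\gamma^2)\ge4/\gamma^2$.
	Therefore $\Gamma B/\sigma\ge\frac92(\kappa_W/\sigma)^2n\ell^2\ge72n\ell^2/\gamma^4$, and \eqref{eq:theirs2} yields
	\begin{equation*}
		\alpha_\star\le\min\Big\{\frac{\gamma^2}{24\sqrt n\,\ell},\;\frac{\gamma^4}{256\,n\ell^2\rho_0}\Big\}
		\le\min\Big\{\frac{\gamma^2}{24\ell},\;\frac{\gamma^2}{96\,n\ell\rho_0}\Big\}.
	\end{equation*}
	The right-hand side is exactly the bound on $\alpha$ in \eqref{eq:param}.
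\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the variable $(\nu_k,x_{k-1})$, APDGT is gradient tracking applied to a slowly changing smooth sum.
Its convergence theory then reduces to one error recursion, one descent inequality, and an explicit rounding of the weights.
We recover all conclusions of the two theorems of Luo, Wang, and Liu under the weaker condition \eqref{eq:param}.
The order $\varepsilon^{-3}$ is unchanged, and we do not address whether it is optimal.
The network enters the proof only through \eqref{eq:mix} and the preservation of averages, which may make the argument useful for other communication models.

\begin{thebibliography}{99}

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock Gradient convergence in gradient methods with errors.
\newblock {\em SIAM J. Optim.}, 10(3):627--642, 2000.

\bibitem{BW}
A.~B\"ohm and S.~J. Wright.
\newblock Variable smoothing for weakly convex composite functions.
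\newblock {\em J. Optim. Theory Appl.}, 188:628--649, 2021. arXiv:2003.07612.

\bibitem{Cla}
F.~H. Clarke.
\newblock {\em Optimization and Nonsmooth Analysis}.
\newblock SIAM, Philadelphia, 1990.

\bibitem{DS}
P.~Di~Lorenzo and G.~Scutari.
\newblock NEXT: In-network nonconvex optimization.
\newblock {\em IEEE Trans. Signal Inf. Process. Netw.}, 2(2):120--136, 2016.

\bibitem{KLS}
A.~Koloskova, T.~Lin, and S.~U. Stich.
\newblock An improved analysis of gradient tracking for decentralized machine learning.
\newblock In {\em Advances in Neural Information Processing Systems}, 2021. arXiv:2202.03836.

\bibitem{LWL}
Z.~Luo, L.~Wang, and X.~Liu.
\newblock Beyond finite-sum optimization: A primal-dual method for decentralized finite-max optimization.
\newblock arXiv:2610.26555, 2026.

\bibitem{NOS}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
\newblock Achieving geometric convergence for distributed optimization over time-varying graphs.
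\newblock {\em SIAM J. Optim.}, 27(4):2597--2633, 2017.

\bibitem{Nes}
Y.~Nesterov.
\newblock Smooth minimization of non-smooth functions.
\newblock {\em Math. Program.}, 103(1):127--152, 2005.

\bibitem{QL}
G.~Qu and N.~Li.
\newblock Harnessing smoothness to accelerate distributed optimization.
\newblock {\em IEEE Trans. Control Netw. Syst.}, 5(3):1245--1260, 2018.

\bibitem{SNS}
K.~Srivastava, A.~Nedi\'c, and D.~Stipanovi\'c.
\newblock Distributed min-max optimization in networks.
\newblock In {\em 17th International Conference on Digital Signal Processing}, 2011.

\bibitem{XZSX}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie.
\newblock Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes.
\newblock In {\em 54th IEEE Conference on Decision and Control}, pages 2055--2060, 2015.

\end{thebibliography}

\end{document}
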